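# Orienting Simple Graphs with Edge Weights 1 and k for Large k: Nearly Tight Approximation Bounds under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a simple $n$-vertex graph with edge weights in $\{1,k\}$, we wish to orient its edges so as to minimize the maximum weighted outdegree. Asahiro, Jansson, Miyano, Ono and Zenmyo gave an algorithm with additive error $n/2$, and hence ratio $1+n/(2k)$, and asked how the approximability behaves for large $k$. We show how far their bound can be improved. Let $\gamma=\frac1k\sqrt{n\min\{k,n\}/\log n}$. (1) We give a randomized polynomial-time algorithm with ratio $1+O(\gamma\log\log n)$. (2) Assuming the randomized Exponential Time Hypothesis (ETH), we prove that for every polynomial-time computable $k=k(n)\ge\sqrt n$, no randomized polynomial-time algorithm has ratio $1+c\min\{1,\gamma/(\log\log n)^C\}$, where $c,C>0$ are constants. Thus, under this hypothesis and up to powers of $\log\log n$, the best additive error achievable in randomized polynomial time is $n/\sqrt{\log n}$, and ratios tending to 1 become possible at $k=n/\log n$.

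**Keywords** Graph orientation · Outdegree · Approximation algorithm · Inapproximability · Exponential Time Hypothesis

## 1 Introduction

Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices and positive integer edge weights. An *orientation* chooses a direction for every edge. The *weighted outdegree* of a vertex is the total weight of the edges leaving it, and the *value* of an orientation is its largest weighted outdegree. We study the following problem from [3].

> **Problem:** $\{1,k\}$-Minimum Maximum Outdegree ($\{1,k\}$-MMO)
>
> **Input:** An integer $k\ge2$ and a simple graph $G=(V,E,w)$ with $w:E\to\{1,k\}$.
>
> **Output:** An orientation of $G$ of minimum value.

The minimum value is denoted by $OPT(G)$. A randomized algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns an orientation of value at most $\rho\cdot OPT(G)$. *Additive error* is defined in the same way. We write $\log$ for $\log_2$ and put

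$$
\gamma(n,k)=\frac1k\sqrt{\frac{n\min\{k,n\}}{\log n}}=
\begin{cases}\sqrt{n/(k\log n)}&\text{if }k\le n,\\[2pt] n/(k\sqrt{\log n})&\text{if }k\ge n.\end{cases}
$$

### 1.1 Motivation

If all weights are equal, an optimal orientation can be found by maximum flow. The difficulty of $\{1,k\}$-MMO therefore lies in the interaction of the two kinds of edges. In a simple graph, the edges of weight 1 contribute less than $n$ to any outdegree, so this interaction weakens as $k$ grows.

Algorithm Large-$k$ of Asahiro et al. [3] ignores the interaction. It orients each kind of edge optimally on its own, which gives additive error $n/2$ and ratio $1+n/(2k)$. Section 6.2 of [3] asks for a closer study of how the approximability depends on $k$. We determine this dependence for $k\ge n/\log n$, up to powers of $\log\log n$ and assuming randomized ETH.

### 1.2 Previous Results and Summary of New Results

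Asahiro et al. [3] proved that a ratio below $1+1/k$ is NP-hard to achieve for every fixed $k\ge2$, and gave ratio $2-2/(k+1)$ for $k\ge3$. Kolliopoulos and Moysoglou [19] obtained ratio $3/2$, and Huang and Ott [16] obtained $1+\lfloor k/2\rfloor/k$. Ratio $3/2$ is also known for any two weights [7, 16, 21], and $7/4$ for arbitrary weights [12].

Stronger lower bounds are known for more general scheduling problems. These include $7/6$ for restricted assignment with one large and one arbitrarily small job size [6] and, under Almost-ETH, $2-\varepsilon$ for unrelated machines [4]. Neither applies to orientations of simple graphs. To our knowledge, the ratio $1+n/(2k)$ has not been improved for $k>n$, and the only published hardness gap for $\{1,k\}$-MMO is the additive gap of 1 in [3].

Our results are as follows. All of them refer to randomized algorithms, and the hypotheses are stated in Section 2.

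- $\{1,k\}$-MMO can be approximated in polynomial time with additive error $O(n\log\log n/\sqrt{\log n})$ and ratio $1+O(\gamma(n,k)\log\log n)$ [Theorem 2 in Section 3.3].
- Under randomized ETH, there are constants $c,C>0$ such that ratio $1+c\min\{1,\gamma(n,k)/(\log\log n)^C\}$ is impossible in polynomial time, for every polynomial-time computable $k=k(n)\ge\sqrt n$. Under randomized Gap-ETH, $(\log\log n)^C$ can be replaced by any function tending to infinity. Both statements hold even if the edges of weight $k$ form a matching [Theorem 3 in Section 4.3].
- For $k=n$ and $n\ge(20/\varepsilon)^5$, ratio $1+\varepsilon$ is achievable in time $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}n^{O(1)}$. Under randomized ETH, the power 2 of $1/\varepsilon$ is optimal [Corollary 2 in Section 4.3].

Our algorithm follows the exhaustive sampling approach to dense problems of Arora, Karger and Karpinski [2] and Arora, Frieze and Kaplan [1]. It uses the dependent rounding of Gandhi et al. [15]. Fotakis, Lampis and Paschos [13] proved related trade-offs between density and running time for Max-Cut.

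Our lower bound turns a constant gap into a square-root gap by means of signed sums. Charikar, Newman and Nikolov [8] used this idea for discrepancy, also starting from constraints that split four elements evenly. Embeddings of $\ell_2$ into other norms play a similar role in hardness results for matrix norms [5].

## 2 Preliminaries

Edges of weight 1 are *light* and edges of weight $k$ are *heavy*. Let $\Gamma(v)$ be the set of vertices joined to $v$ by a light edge, and let $e(S)$ be the number of light edges inside $S\subseteq V$. We write $x^+=\max\{x,0\}$ and use the inequality

$$(x-b)^+\le x^2/(4b)\qquad(x\in\mathbb R,\ b>0).\tag{1}$$

A *fractional orientation* of a set of edges splits each edge into two nonnegative *shares* with sum 1, one for each endpoint. The *load* of a vertex is the sum of its shares. In a fractional orientation of the light edges, the loads of the vertices of $S$ sum to at least $e(S)$.

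**Proposition 1 ([14]).** *Fix an orientation of the heavy edges in which $h_v$ of them leave $v$. Its best completion to an orientation of $G$ can be found in polynomial time and has value*

$$\Big\lceil\max_{\emptyset\ne S\subseteq V}\frac{e(S)+k\sum_{v\in S}h_v}{|S|}\Big\rceil .$$

In particular, fractional orientations of the light edges suffice to prove integer upper bounds on $OPT(G)$. Since $G$ is simple, we can also tolerate a small total excess.

**Lemma 1.** *Let $W$ and $\Delta$ be positive integers, and fix an orientation of the heavy edges with $kh_v\le W$ for all $v$. Suppose the light edges have a fractional orientation with loads $\ell_v$ such that $\sum_v(kh_v+\ell_v-W)^+\le\Delta^2$. Then the best completion has value at most $W+\Delta$.*

*Proof.* If $|S|\le\Delta$, then $e(S)\le\Delta|S|$ and $k\sum_{v\in S}h_v\le W|S|$. If $|S|>\Delta$, then $e(S)+k\sum_{v\in S}h_v\le W|S|+\Delta^2\le(W+\Delta)|S|$. Apply Proposition 1. □

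We need the following consequence of the $L_1$ form of the Berry–Esseen theorem.

**Proposition 2 (see [9, Chapter 3]).** *There is a constant $K$ with the following property. If $Z$ is a sum of independent mean-zero random variables with values in $[-4,4]$, then $\big|\,\mathbb E|Z|-\sqrt{2\operatorname{Var}(Z)/\pi}\,\big|\le K$.*

Call a formula or a system of equations *$\eta$-unsatisfiable* if every assignment violates at least an $\eta$ fraction of its constraints. We use two standard hypotheses about bounded-error randomized algorithms.

- *Randomized ETH:* for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. By the sparsification lemma [17], this is equivalent to the version that counts variables.
- *Randomized Gap-ETH* [11, 20]: for some $\delta,\eta_0>0$, satisfiable and $\eta_0$-unsatisfiable 3-CNF formulas with $m$ clauses cannot be distinguished in time $O(2^{\delta m})$.

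**Proposition 3 ([10]).** *There are constants $\eta_0,C_0>0$ and a polynomial-time reduction that maps 3-CNF formulas with $m$ clauses to 3-CNF formulas with $O(m\log^{C_0}m)$ clauses. It maps satisfiable formulas to satisfiable ones, and all others to $\eta_0$-unsatisfiable ones.*

## 3 Approximation Algorithm

Fix an integer target value $T$, let $D=\min\{T,n\}$, and fix an integer $\Delta$ with

$$2n^{4/5}\le\Delta\le D.\tag{2}$$

Put $M=\lceil n/\Delta\rceil+1$, so that $2\le M\le3n/\Delta$. We aim to find an orientation of value at most $T+5\Delta$ whenever $OPT(G)\le T$.

### 3.1 Describing an Orientation by Labels

We first show that the light edges can be oriented almost optimally by a rule that sees only a short label at each endpoint. The set of labels is $L=\{0,1,\dots,2M^2-1\}$. If an edge joins vertices labeled $a$ and $b$, the first receives the share

$$f(a,b)=\min\Big\{1,\Big(\frac12+\frac{b-a}{2M}\Big)^+\Big\}.$$

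Note that $f(a,b)+f(b,a)=1$. For a labeling $\varphi:V\to L$, let $\lambda_v(a)=\sum_{u\in\Gamma(v)}f(a,\varphi(u))$. The load of $v$ is then $\lambda_v(\varphi(v))$.

**Lemma 2.** *For every orientation of the light edges with outdegrees $c_v$, there is a labeling $\varphi:V\to L$ with $\lambda_v(\varphi(v))\le c_v+\Delta$ for all $v$.*

*Proof.* Start with all labels equal to 0. While some vertex $v$ has load above $c_v+\Delta$, increase its label by 1. This lowers its load by at most $n/(2M)\le\Delta/2$ and lowers no other load. Hence every vertex $v$ with a positive label always has load above $c_v+\Delta/2$.

At any moment, consider an integer $j\ge1$ for which $S=\{v:\varphi(v)\ge j\}$ is nonempty. Let $X_j=\{u:j-M<\varphi(u)<j\}$. Vertices of $S$ have no share in edges to vertices outside $S\cup X_j$. Therefore

$$\sum_{v\in S}\Big(c_v+\frac\Delta2\Big)<e(S)+|S||X_j|\le\sum_{v\in S}c_v+|S||X_j|,$$

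so $|X_j|>\Delta/2$. If a label reached $2M^2$, the $2M$ disjoint sets $X_M,X_{2M},\dots,X_{2M^2}$ would contain more than $M\Delta>n$ vertices. Thus all labels stay in $L$, and the process stops. □

### 3.2 Rounding the Heavy Edges

The next lemma applies dependent rounding [15] to orientations.

**Lemma 3.** *Given a fractional orientation of the heavy edges with loads $\mu_v$, one can sample in polynomial time an orientation whose outdegrees satisfy $h_v\in\{\lfloor\mu_v\rfloor,\lceil\mu_v\rceil\}$ and $\mathbb Eh_v=\mu_v$. Moreover, $\operatorname{Var}(\sum_v\alpha_vh_v)\le n/2$ for all $\alpha\in[-1,1]^V$.*

*Proof.* Among the edges with non-integral shares, choose a cycle or, if there is none, a maximal path. Traverse it, and in each edge move an amount $\theta$ of share from the second endpoint to the first. Here $\theta$ is either the largest or the smallest value that keeps all shares in $[0,1]$, chosen at random so that $\mathbb E\theta=0$. At least one edge becomes integral. Repeat until all edges are integral.

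The loads form a martingale. The load of $v$ changes only when $v$ is an end of the chosen path, in which case $v$ has exactly one non-integral edge. So this load stays between $\lfloor\mu_v\rfloor$ and $\lceil\mu_v\rceil$.

A step on a cycle changes no load. A step on a path changes two loads, by $\theta$ and $-\theta$, and changes the $\alpha$-weighted sum of the loads by at most $2|\theta|$. Martingale increments are orthogonal, so $\operatorname{Var}(\sum_v\alpha_vh_v)\le2\sum_v\operatorname{Var}(h_v)\le n/2$. □

Our linear program may propose a distribution of heavy outdegrees for $v$ that is spread over many integers, whereas Lemma 3 produces at most two. The following lemma reconciles them.

**Lemma 4.** *Let $z$ be a finitely supported distribution on pairs $(a,j)\in L\times\mathbb Z$ in which $j$ has mean $i+\theta$, where $i\in\mathbb Z$ and $0<\theta<1$. Then $z=(1-\theta)z^{i}+\theta z^{i+1}$ for distributions $z^i$ and $z^{i+1}$ in which $j$ has means $i$ and $i+1$, respectively.*

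*Proof.* It suffices to find an event $A$ of probability $\theta$, possibly using additional randomness, with $\mathbb E[(j-i)\mathbf 1_A]=\theta$. We then condition on $A$ and on its complement.

An event of probability $\theta$ independent of $j$ gives the expectation $\theta^2\le\theta$. Now let $A$ consist of the top $\theta$ probability mass, ordered by $j$. Either $j\ge i+1$ throughout $A$, or $j\le i$ throughout its complement. In both cases the expectation is at least $\theta$. A suitable random mixture of these two events gives equality. □

### 3.3 Sampling Algorithm

The algorithm samples vertices $u_1,\dots,u_q$ and guesses their labels $g=(g_1,\dots,g_q)$. From these it computes

$$\hat\lambda_v(a)=\frac nq\sum_{i:\,u_i\in\Gamma(v)}f(a,g_i),\qquad
U_v(a)=\begin{cases}\hat\lambda_v(a)+\Delta&\text{if }\hat\lambda_v(a)\le D+2\Delta,\\ n&\text{otherwise.}\end{cases}$$

The number $U_v(a)$ is intended as an upper bound on $\lambda_v(a)$.

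The linear program $LP(g)$ chooses a fractional orientation of the heavy edges, with loads $\mu_v$. For each $v$, it also chooses a distribution $z_v$ on the pairs $(a,j)$ with $a\in L$ and integer $0\le j\le\min\{n,\lfloor T/k\rfloor\}$. The constraints are $\mu_v=\sum_{a,j}j\,z_v(a,j)$ for all $v$. Writing

$$P_v(a)=\sum_{u\in\Gamma(v)}\sum_{b,j}z_u(b,j)f(a,b),\tag{3}$$

it minimizes

$$\sum_{v,a,j}z_v(a,j)\big(kj+U_v(a)-T-3\Delta\big)^++\sum_{v,a}\big(P_v(a)-U_v(a)\big)^+.\tag{4}$$

The first sum is linear in $z$, and the second is linearized by auxiliary variables. The complete algorithm is listed in Fig. 1.

> **Algorithm Sample-and-Round**
>
> 1. Choose $q=\lceil 8(nD/\Delta^2)\ln(24M^4)\rceil$ vertices independently and uniformly at random.
> 2. Solve $LP(g)$ for every $g\in L^q$, and keep a solution of least objective value. If there is none, return any orientation.
> 3. Round its fractional orientation of the heavy edges by Lemma 3.
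> 4. Return the best completion, using Proposition 1.

**Fig. 1** Algorithm Sample-and-Round.

**Theorem 1.** *Assume (2). Algorithm Sample-and-Round runs in time $2^{O((nD/\Delta^2)\log^2M)}\cdot\mathrm{poly}(n,\log k,\log T)$. If $OPT(G)\le T$, then with probability at least $3/4$ it returns an orientation of value at most $T+5\Delta$.*

*Proof.* There are $(2M^2)^q$ guesses, which gives the running time.

We first bound the objective value found in Step 2. Fix an optimal orientation, with $h_v^*$ heavy and $c_v$ light edges leaving $v$. Then $kh^*_v+c_v\le T$ and $c_v\le D$. Let $\varphi$ be given by Lemma 2, and consider the guess $g_i=\varphi(u_i)$. Then $(q/n)\hat\lambda_v(a)$ is a sum of independent $[0,1]$-valued variables, and $\mathbb E\hat\lambda_v(a)=\lambda_v(a)$. Put $p=1/(24M^4)$. There are two kinds of bad events.

1. $U_v(a)<\lambda_v(a)$. Since $\lambda_v(a)\le n$, this requires $\hat\lambda_v(a)\le\lambda_v(a)-x$, where $x=\max\{\Delta,\lambda_v(a)-D-2\Delta\}$. We have $\lambda_v(a)\le x+3D$, so by the Chernoff bound the probability is at most
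$$\exp\Big(-\frac qn\cdot\frac{x^2}{2(x+3D)}\Big)\le\exp\Big(-\frac qn\cdot\frac{\Delta^2}{8D}\Big)\le p.$$

2. $U_v(\varphi(v))>c_v+3\Delta$. This requires $\hat\lambda_v(\varphi(v))>c_v+2\Delta$. The mean is at most $c_v+\Delta\le2D$, so the probability is at most $\exp(-\frac qn\cdot\frac{\Delta^2}{5D})\le p$.

The optimal orientation of the heavy edges, with $z_v$ concentrated on $(\varphi(v),h_v^*)$, is feasible for $LP(g)$. Each term of (4) then vanishes unless the corresponding bad event occurs, in which case it is at most $n$. Hence the value $\Phi$ found in Step 2 satisfies

$$\mathbb E\Phi\le n(2M^2+1)\cdot p\cdot n\le\frac{n^2}{8M^2}\le\frac{\Delta^2}8.\tag{5}$$

Next, fix the solution found in Step 2, and let $h$ be the outcome of Step 3. By Lemma 4, we can write $z_v=\mathbb E\,z_v^{h_v}$, where $j$ has mean $h_v$ under $z_v^{h_v}$. (If $\mu_v$ is an integer, take $z_v^{h_v}=z_v$.) Define $P'_v(a)$ by (3) with $z_u^{h_u}$ in place of $z_u$.

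Give $v$ the share $\mathbb Ef(a,b)$ of each light edge $\{v,u\}$, where $a$ and $b$ are independent labels drawn from $z_v^{h_v}$ and $z_u^{h_u}$. This is a fractional orientation, and its loads satisfy

$$kh_v+\ell_v=\sum_{a,j}z_v^{h_v}(a,j)\big(kj+P'_v(a)\big).$$

Consequently,

$$
\begin{aligned}
(kh_v+\ell_v-T-4\Delta)^+\le{}&\sum_{a,j}z_v^{h_v}(a,j)\big(kj+U_v(a)-T-3\Delta\big)^+\\
&+\sum_a\big(P_v(a)-U_v(a)\big)^++\sum_a\big(P'_v(a)-P_v(a)-\Delta\big)^+.
\end{aligned}
$$

Summed over $v$, the first two terms have expectation $\Phi$.

For the third term, recall that each $h_u$ takes at most two consecutive values. So $P'_v(a)$ is an affine function of $h$ with coefficients in $[-1,1]$, and its mean is $P_v(a)$. By Lemma 3, (1) and (2), the third term summed over $v$ has expectation at most

$$2nM^2\cdot\frac n{8\Delta}\le\frac{9n^4}{4\Delta^3}\le\frac{\Delta^2}8.$$

Together with (5) and Markov's inequality, this gives $\sum_v(kh_v+\ell_v-T-4\Delta)^+\le\Delta^2$ with probability at least $3/4$. Finally, $\mu_v\le\lfloor T/k\rfloor$ implies $kh_v\le T$. Lemma 1 with $W=T+4\Delta$ completes the proof. □

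**Theorem 2.** *$\{1,k\}$-MMO has a randomized polynomial-time algorithm with additive error*

$$O\Big(\sqrt{n\min\{OPT(G),n\}/\log n}\cdot\log\log n\Big).$$

*In particular, its additive error is $O(n\log\log n/\sqrt{\log n})$, and its ratio is $1+O(\gamma(n,k)\log\log n)$.*

*Proof.* Graphs of bounded size and graphs without heavy edges are solved exactly. Otherwise $OPT(G)$ is among the numbers $T=jk+i$ with $1\le j\le n$ and $0\le i\le n$. For each such $T$, let $\Delta=\lceil\sqrt{nD/\log n}\,\log\log n\rceil$.

If $\Delta>D$, run Large-$k$. For $T=OPT(G)$, the heavy edges contribute at most $T$ to each outdegree and the light edges at most $D<\Delta$.

If $\Delta\le D$, then $\Delta^2\ge n\Delta/\log n$, so $\Delta\ge n/\log n$. Thus (2) holds for large $n$, and $M=O(\log n)$. Run Sample-and-Round. It takes polynomial time because $(nD/\Delta^2)\log^2M=O(\log n)$.

Return the best orientation found. The run with $T=OPT(G)$ gives the additive bound. The ratio follows because $OPT(G)\ge k$ and $\sqrt{\min\{x,n\}}/x$ is decreasing in $x$. □

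## 4 Inapproximability Results

We encode a constraint system with $O(N)$ variables in a graph on $n$ vertices. Each variable is represented by about $n/N$ vertices, yet for $k\ge n$ the additive gap will be of order $n/\sqrt N$. The gain comes from testing many constraints at once through a randomly signed sum.

### 4.1 Balanced Systems

A *balanced system of order $N$* has $4N$ variables $y_j\in\{-1,+1\}$. Each equation states that a sum of four literals $\pm y_j$, on distinct variables, is zero. The equations are divided into *classes* of $N$ equations each, and every variable occurs exactly once in every class.

**Lemma 5.** *For every $\eta_0>0$ there are $\eta>0$ and a polynomial-time reduction from 3-CNF formulas with $m$ clauses to balanced systems of order $N=\Theta(m)$. It maps satisfiable formulas to satisfiable systems, and $\eta_0$-unsatisfiable formulas to $\eta$-unsatisfiable systems.*

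*Proof.* By [22], at the cost of constant factors in $m$ and $\eta_0$, we may assume that each variable occurs a bounded number of times. Identify true with $+1$, and repeat literals so that every clause has three.

For each clause $Q=a\vee b\vee c$, take new variables $t_Q,p_1,\dots,p_4$ and the equations

$$-a+p_1+p_2+t_Q=0,\qquad b+p_2+p_3+t_Q=0,\qquad -c+p_3+p_4+t_Q=0.$$

When $t_Q=1$, these are solvable exactly when $Q$ is true:

- If $b=1$, take $(p_1,\dots,p_4)=(a,-1,-1,c)$.
- If $b=-1$ and $a=1$, take $(-1,1,-1,c)$. The case $b=-1$, $c=1$ is symmetric.
- If $a=b=c=-1$, the outer equations force $p_2=p_3=-1$, which violates the middle one.

Next, place a bounded-degree expander on the clauses. For each of its edges $\{Q,Q'\}$, take new variables $r_1,r_2,r_3$ and the equations $t_Q+r_1+r_2+r_3=0$ and $t_{Q'}+r_1+r_2+r_3=0$. These are solvable exactly when $t_Q=t_{Q'}$. A satisfying assignment of the formula thus extends to a solution with all $t_Q=1$.

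Suppose the formula is $\eta_0$-unsatisfiable, and consider any assignment to the system. After negating all variables if necessary, at least half of the $t_Q$ equal 1. If at least $\eta_0m/2$ of them equal $-1$, expansion gives $\Omega(m)$ violated equations. Otherwise, at least $\eta_0m/2$ false clauses have $t_Q=1$, with the same conclusion.

Every variable occurs in a bounded number of equations. We can therefore greedily divide the equations into $O(1)$ classes, each consisting of equations on disjoint variables. Let $N=\Theta(m)$ be the number of variables, and take four disjoint copies of the system, using the same classes. Whenever a variable $y$ is missing from a class, add to that class the equation $y^{(1)}-y^{(2)}+y^{(3)}-y^{(4)}=0$ on its copies.

The result is a balanced system with $O(m)$ equations. Four equal copies of a solution satisfy it. In the unsatisfiable case, every assignment violates $\Omega(m)$ equations in the first copy alone. □

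### 4.2 The Reduction

Fix a balanced system of order $N$ and an integer $s$ with $1\le s\le N$. A *random test* is obtained as follows. Choose a uniformly random class and a uniformly random set of $s$ of its equations. In each chosen equation, independently negate a uniformly random pair of its four literals. Then add up the $s$ resulting left-hand sides. This gives a linear form $\langle a,y\rangle$, where $a\in\{-1,0,1\}^{4N}$ has exactly $4s$ nonzero entries.

For a fixed assignment $y$, a chosen equation contributes to $\langle a,y\rangle$ as follows.

| Number of literals equal to $+1$ | Contribution | Variance |
|---|---|---|
| 2 (satisfied) | $\pm4$ with probability $1/6$ each, otherwise $0$ | $16/3$ |
| 1 or 3 | $\pm2$ with probability $1/2$ each | $4$ |
| 0 or 4 | $0$ | $0$ |

Let $Z$ be a sum of $s$ independent variables distributed as in the first row, and let $\mu=\mathbb E|Z|$. The number $\mu$ can be computed in time polynomial in $s$. If $y$ is a solution, then $\langle a,y\rangle$ is distributed as $Z$.

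**Lemma 6.** *If $y$ violates at least an $\eta$ fraction of the equations, then $\mathbb E|\langle a,y\rangle|\le\mu-\eta\sqrt s/5+2K$.*

*Proof.* Conditioned on the chosen equations, the contributions are independent and have mean zero. Let $\sigma^2$ be their total variance. The expected number of violated equations among those chosen is at least $\eta s$, so $\mathbb E\sigma^2\le\frac{16s}3(1-\frac\eta4)$. Proposition 2 and Jensen's inequality give

$$\mathbb E|\langle a,y\rangle|\le\sqrt{\frac{32s}{3\pi}}\Big(1-\frac\eta8\Big)+K,\qquad \mu\ge\sqrt{\frac{32s}{3\pi}}-K.$$

The claim follows from $\sqrt{32/(3\pi)}>8/5$. □

Let $B$ and $k$ be integers with $B\ge100N^2$ and $k\ge8sB$, and put $R=4NB$. Draw independent random tests $a_1,\dots,a_R$. The graph $G$ consists of (a) variable gadgets, (b) test gadgets and (c) light edges between them.

(a) For each variable $y_j$ and each $b\in\{1,\dots,B\}$, there are two vertices $v_{j,b}^{+1}$ and $v_{j,b}^{-1}$ joined by a heavy edge.

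(b) For each test $a_i$, there are two vertices $u_i^{+1}$ and $u_i^{-1}$ joined by a heavy edge.

(c) For all $i,j,b$ and all signs $\alpha,\beta$, the vertices $u_i^\alpha$ and $v_{j,b}^\beta$ are joined by a light edge exactly when $\alpha\beta a_{ij}=-1$.

The graph is simple and has $4R=16NB$ vertices. Its heavy edges form a perfect matching. Define

$$t=\frac B4(4s-\mu),\qquad T=k+\lceil t\rceil+2B.$$

Since $0\le t\le sB$, we have $T\le2k$.

**Lemma 7.** *For every $\eta>0$ there is an integer $s_0$ such that, for $s\ge s_0$, the following holds with probability at least $0.99$:*

*(i) If the system is satisfiable, then $OPT(G)\le T$.*

*(ii) If the system is $\eta$-unsatisfiable, then $OPT(G)>T+\eta B\sqrt s/40$.*

*Proof.* Given an orientation of the heavy edges, call their tails *busy*. There are $2R$ busy vertices, which we write as $u_i^{x_i}$ and $v_{j,b}^{y_{j,b}}$. Put $\bar y_j=\frac1B\sum_by_{j,b}$. The number of light edges from $u_i^{x_i}$ to busy vertices is

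$$d_i=\sum_{j:\,a_{ij}\ne0}\ \sum_{b=1}^B\frac{1-x_ia_{ij}y_{j,b}}2=\frac B2\big(4s-x_i\langle a_i,\bar y\rangle\big).\tag{6}$$

To prove (i), let $y$ be a solution. Set $y_{j,b}=y_j$, and let $x_i$ be the sign of $\langle a_i,y\rangle$, with $x_i=1$ if this is zero. By (6), $d_i$ is distributed as $\frac B2(4s-|Z|)$, so $\mathbb Ed_i=2t$.

We orient the light edges fractionally. An edge with a non-busy endpoint is given entirely to such an endpoint. For each of the $d_i$ remaining edges at $u_i^{x_i}$, the variable vertex receives the share $\theta_i=(1-t/d_i)^+$, where $\theta_i=0$ if $d_i=0$. The load of $u_i^{x_i}$ is then $\min\{d_i,t\}\le t$. The load of the busy vertex $v_{j,b}^{y_j}$ is

$$Y_j=\sum_{i=1}^R\theta_i\,\mathbf 1[x_ia_{ij}y_j=-1].$$

We claim that $\mathbb EY_j$ does not depend on $j$. The $i$th summand is a function of the pair $(a_{ij}y_j,\langle a_i,y\rangle)$, and it vanishes when $a_{ij}=0$. Whichever class is chosen, $y_j$ lies in a chosen equation with probability $s/N$. Given this, the pair consisting of $a_{ij}y_j$ and the contribution of that equation equals

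- $(1,4)$ or $(-1,-4)$, with probability $1/6$ each;
- $(1,0)$ or $(-1,0)$, with probability $1/3$ each.

The other $s-1$ contributions are independent of this pair and of each other, and they follow the first row of the table. This proves the claim.

The $R$ busy variable vertices have total load $\sum_i(d_i-t)^+$. By the claim and (1),

$$\mathbb EY_j=\mathbb E(d_1-t)^+=t+\mathbb E(t-d_1)^+\le t+\frac B2\,\mathbb E(|Z|-2s)^+\le t+\frac B2\cdot\frac{16s/3}{8s}=t+\frac B3.$$

It remains to consider the non-busy vertices. Every test vertex has exactly $4sB$ light edges. Every vertex representing $y_j$ has $F_j=|\{i:a_{ij}\neq0\}|$ light edges, and $\mathbb EF_j=Rs/N=4sB$.

Each of the $8N$ quantities $Y_j$ and $F_j$ is a sum of $R$ independent $[0,1]$-valued variables. By Hoeffding's inequality, it exceeds its mean by more than $B$ with probability at most $e^{-2B^2/R}\le e^{-50N}$. So with probability at least $0.99$, every busy vertex has light load at most $t+2B$, and every other vertex has light load at most $4sB+B\le k$. Proposition 1 gives $OPT(G)\le T$.

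Next, we prove (ii). For fixed $y\in\{-1,1\}^{4N}$, the variables $|\langle a_i,y\rangle|$ are independent and lie in $[0,4s]$. By Lemma 6 and Hoeffding's inequality,

$$\frac1R\sum_{i=1}^R|\langle a_i,y\rangle|\le\mu-\frac{\eta\sqrt s}5+2K+1\tag{7}$$

fails with probability at most $e^{-R/(8s^2)}\le e^{-50N}$. With probability at least $0.99$, it therefore holds for all $2^{4N}$ assignments. Its left-hand side is convex in $y$, so it then holds on all of $[-1,1]^{4N}$.

Consider any orientation of $G$, and apply (7) to $\bar y$. By (6), the number of light edges between busy vertices is

$$\sum_id_i\ge\frac{RB}2\Big(4s-\mu+\frac{\eta\sqrt s}5-2K-1\Big).$$

Each of these edges leaves one of the $2R$ busy vertices. Hence some busy vertex has weighted outdegree at least

$$k+t+\frac B4\Big(\frac{\eta\sqrt s}5-2K-1\Big).$$

Since $T\le k+t+3B$, this exceeds $T+\eta B\sqrt s/40$ once $s$ is large enough in terms of $\eta$. □

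### 4.3 Lower Bounds on the Approximation Ratio

We now choose $B$ and $s$ to fit prescribed values of $n$ and $k$.

**Lemma 8.** *For every $\eta>0$ there is $c\in(0,1)$ with the following property. Suppose we are given a balanced system of sufficiently large order $N$ and integers $n\ge N^5$ and $k\ge\sqrt n$. Then in randomized time $\mathrm{poly}(n,\log k)$ we can construct a number $T$ and an $n$-vertex instance $G$ of $\{1,k\}$-MMO whose heavy edges form a matching. With probability at least $0.99$, we have $OPT(G)\le T$ if the system is satisfiable, and*

$$OPT(G)>\Big(1+c\min\big\{1,\ \gamma(n,k)\sqrt{(\log n)/N}\big\}\Big)\,T$$

*if it is $\eta$-unsatisfiable.*

*Proof.* Let

$$B=\min\Big\{\Big\lfloor\frac n{16N}\Big\rfloor,\Big\lfloor\frac k{8s_0}\Big\rfloor\Big\},\qquad s=\min\Big\{N,\Big\lfloor\frac k{8B}\Big\rfloor\Big\}.$$

For large $N$ we have $B\ge100N^2$, $s_0\le s\le N$, $k\ge8sB$ and $16NB\le n$. Construct the graph of Section 4.2, and add isolated vertices until there are $n$ vertices.

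If $B=\lfloor k/(8s_0)\rfloor$, then $B\sqrt s\ge k/(16s_0)$. Otherwise $B\ge n/(32N)$, and

$$B^2s\ge\min\Big\{B^2N,\frac{Bk}{16}\Big\}\ge\frac{n\min\{k,n\}}{1024N}.$$

In both cases $B\sqrt s/k=\Omega(\min\{1,\gamma(n,k)\sqrt{(\log n)/N}\})$. The claim follows from Lemma 7 and $T\le2k$. □

**Theorem 3.** *Let $k(n)\ge\sqrt n$ be an integer function computable in time polynomial in $n$. Consider $\{1,k\}$-MMO on $n$-vertex graphs with $k=k(n)$ whose heavy edges form a matching.*

*(i) Under randomized ETH, no randomized polynomial-time algorithm has ratio*

$$1+c\min\{1,\ \gamma(n,k)/(\log\log n)^C\}$$

*for all large $n$. Here $c,C>0$ are absolute constants.*

*(ii) Under randomized Gap-ETH, there is a constant $c>0$ such that the same holds for the ratio $1+c\min\{1,\gamma(n,k)/g(n)\}$, for every function $g(n)\to\infty$.*

*Proof.* For (i), take a 3-CNF formula with $m$ clauses. Proposition 3 and Lemma 5 turn it into a balanced system of order $N=O(m\log^{C_0}m)$. By taking disjoint copies, we may assume $N\ge m$.

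Let $n=2^{\lceil m/\log m\rceil}$ and $C=C_0+1$. For large $m$ we have $n\ge N^5$ and $\log\log n\ge\frac12\log m$, and therefore

$$\sqrt{(\log n)/N}\ge(\log\log n)^{-C}.$$

Apply Lemma 8 with $k=k(n)$. Run the assumed algorithm three times, keep the best orientation, and compare its value with the threshold in Lemma 8. This decides satisfiability with error probability below $1/3$ in time $n^{O(1)}=2^{o(m)}$, contradicting randomized ETH.

For (ii), apply Lemma 5 directly to a Gap-ETH instance, so that $N=\Theta(m)$. Suppose that computing $k(n)$, constructing $G$ and running the algorithm take time $O(n^d)$ in total. Let $n=\lceil2^{\delta m/(2d)}\rceil$, where $\delta$ is the constant of the hypothesis. Then $\sqrt{(\log n)/N}$ is bounded below by a positive constant, so it exceeds $1/g(n)$ for large $m$. As before, we solve the gap problem in time $O(2^{\delta m})$, a contradiction. □

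**Corollary 1.** *Assume randomized ETH, and let $c,C$ be as in Theorem 3(i).*

*(a) In randomized polynomial time, $\{1,k\}$-MMO can be approximated with additive error $O(n\log\log n/\sqrt{\log n})$, but not with additive error $cn/(\sqrt{\log n}\,(\log\log n)^C)$.*

*(b) Ratio $1+o(1)$ is achievable in randomized polynomial time if $k=\omega(n(\log\log n)^2/\log n)$. Ratio $1+c$ is not achievable for any polynomial-time computable $k(n)$ with $\sqrt n\le k(n)\le n/(\log n\,(\log\log n)^{2C})$ for large $n$.*

*Proof.* The positive statements follow from Theorem 2. For the negative statement in (a), apply Theorem 3 with $k=n$, noting that $OPT(G)\ge k$ whenever $G$ has a heavy edge. In (b), the upper bound on $k$ gives $\gamma(n,k)\ge(\log\log n)^C$. □

**Corollary 2.** *Let $0<\varepsilon\le1$, and consider instances with $k=n\ge(20/\varepsilon)^5$. Ratio $1+\varepsilon$ is achievable in randomized time $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}n^{O(1)}$. Under randomized ETH, no algorithm achieves this for all $\varepsilon$ in time $2^{O(\varepsilon^{-2+\delta})}n^{O(1)}$, for any fixed $\delta>0$.*

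*Proof.* For the upper bound, apply Theorem 1 with $\Delta=\lfloor\varepsilon n/5\rfloor\ge2n^{4/5}$ to each candidate $T$ from the proof of Theorem 2.

For the lower bound, take $N$ as in the proof of Theorem 3(i), and apply Lemma 8 with $k=n=N^5$. The gap is $1+\varepsilon$ with $\varepsilon=c/\sqrt N$, and $n\ge(20/\varepsilon)^5$ for large $N$. Satisfiability would thus be decided in time $2^{O(N^{1-\delta/2})}N^{O(1)}=2^{o(m)}$. □

## 5 Concluding Remarks

### 5.1 Relation to Scheduling

In scheduling, the problem is known as graph balancing [12]. Vertices are machines, edges are jobs, and parallel edges are allowed. Jansen and Rohwedder [18] remarked that they knew of no evidence that simple graphs are easier. For weights $\{1,k\}$ with $k$ large relative to $n$, Theorem 2 provides such evidence.

Indeed, with parallel edges, a small change to the reduction of [3] gives a constant gap. Let $k$ be even, and take a formula with two or three distinct literals per clause in which every literal occurs at most twice. Join each pair of complementary literals by a heavy edge. For a clause of size two, join its literals by $k/2$ light edges. For a clause of size three, join a new vertex to each of its literals by $k/2$ light edges.

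Regard the tails of the heavy edges as the false literals. A satisfying assignment yields value $k$, while a false clause forces value at least $9k/8$ by averaging over its vertices. Hence for $k=2n$, a ratio below $9/8$ is NP-hard to achieve on multigraphs, whereas simple graphs admit ratio $1+o(1)$ in randomized polynomial time.

### 5.2 Open Problems

Even under randomized Gap-ETH, a factor of about $\log\log n$ separates the error terms in Theorems 2 and 3. It comes from two factors of $\log M$ in the exponent of Theorem 1, one for the sample size and one for the length of a label. Can both be removed? This would make $n/\sqrt{\log n}$ the exact order of the best additive error under that hypothesis.

It would also be interesting to have a deterministic, combinatorial algorithm with the guarantee of Theorem 2.

## References

1. S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92, 2002.
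2. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
3. Y. Asahiro, J. Jansson, E. Miyano, H. Ono, K. Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. *J. Comb. Optim.* 22:78–96, 2011.
4. Y. Azar, D. Panigrahi, O. Vardi. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
5. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. *SODA*, 2019.
6. D. Chakrabarty, S. Khanna, S. Li. On $(1,\varepsilon)$-restricted assignment makespan minimization. *SODA*, 2015.
7. D. Chakrabarty, K. Shiragur. Graph balancing with two edge types. arXiv:1604.06918, 2016.
8. M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
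9. L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.
10. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
11. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
12. T. Ebenlendr, M. Krčál, J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica* 68, 2014.
13. D. Fotakis, M. Lampis, V. Th. Paschos. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. *STACS*, 2016.
14. A. Frank, A. Gyárfás. How to orient the edges of a graph? *Colloq. Math. Soc. János Bolyai* 18, 1978.
15. R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.
16. C.-C. Huang, S. Ott. A combinatorial approximation algorithm for graph balancing with light hyper edges. *ESA*, 2016.
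17. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
18. K. Jansen, L. Rohwedder. Local search breaks 1.75 for graph balancing. *ICALP*, 2019.
19. S. G. Kolliopoulos, Y. Moysoglou. The 2-valued case of makespan minimization with assignment constraints. *Inf. Process. Lett.* 113:39–43, 2013.
20. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
21. D. R. Page, R. Solis-Oba. A 3/2-approximation algorithm for the graph balancing problem with two weights. *Algorithms* 9(2):38, 2016.
22. C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
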